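\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\vD}{\mathbf{D}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]

\title[A short convergence proof for robust PCA with a rank bound]{A short convergence proof for robust principal component analysis with an upper bound on the rank}
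\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65K10, 90C26}
\keywords{Robust principal component analysis, rank constraint, forward-backward splitting, majorization.}

\begin{document}

\begin{abstract}
Sha, Shi, and Yan proposed a forward-backward algorithm for robust principal component analysis with a rank bound. Their main theorem says that its limit points are fixed points and give stationary points of the factorized problem. We derive this theorem from one comparison inequality and one passage to the limit in it. The proof needs no sufficient decrease estimate, no control of successive differences, no continuity property of the nonconvex proximal operator, and no subdifferential calculus. It also covers the stepsize $1/\|\cA\|^2$ for every measurement operator $\cA$, and no larger stepsize is admissible in general.
\end{abstract}

\maketitle

\section{Introduction}
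In robust principal component analysis (RPCA), one looks for a low-rank matrix $\vL$ and a sparse matrix $\vS$ that together explain the data $\vD$. Given a linear operator $\cA$, weights $\lambda,\mu\geq 0$, and a rank bound $p$, the model of Sha, Shi, and Yan~\cite{SSY} minimizes
\begin{equation}\label{eq:E}
E(\vL,\vS)=\frac12\|\cA(\vL)+\vS-\vD\|_F^2+\lambda\|\vS\|_1+\mu\|\vL\|_*
\end{equation}
subject to $\rank(\vL)\leq p$. Their algorithm alternates an exact minimization in $\vS$ with a proximal gradient step in $\vL$. Our subject is its convergence theorem~\cite[Theorem~2.4]{SSY}.

There are two standard approaches to such theorems. The first, taken in~\cite{SSY}, rests on sufficient decrease. One bounds the drop in $E$ from below by the squared lengths of the steps, with the help of~\cite[Lemma~2]{LY}, and sums these bounds. It follows that a convergent subsequence and its shift by one index have the same limit. One then passes to the limit inside the proximal operator, which is set-valued and must be known to have a closed graph. The estimate degenerates at the largest stepsize, so~\cite{SSY} treats that stepsize separately, and only for $\cA=\cI$. Sufficient decrease also underlies the general theories in~\cite{ABS,BST}. See~\cite{OW,KY} for recent stationarity results under weaker smoothness assumptions.

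The second approach is majorization. Daubechies, Defrise, and De~Mol~\cite{DDD} obtain a thresholding step by minimizing the objective plus a nonnegative quadratic. Razaviyayn, Hong, and Luo~\cite[Theorem~1]{RHL} show, for one block of variables, that monotonicity of the objective forces a limit point to minimize its own majorant. We use both ideas, and the latter proof is the closest predecessor of ours. If it is applied after eliminating $\vS$, it gives the condition on the limit of $\vL^k$. It leaves the limit of $\vS^k$ unidentified, because $\vS^k$ is computed from $\vL^{k-1}$. For several blocks, the proof of~\cite[Theorem~2]{RHL} returns to shifted subsequences and shows that their limits agree.

The present proof simplifies these arguments in two places.
\begin{itemize}
\item We eliminate $\vS$ on only one side of the majorization inequality. The limit of this inequality then gives both fixed-point conditions, and shifted subsequences of iterates never appear. All admissible stepsizes are treated together.
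\item We write down the subgradients that certify stationarity: they are one-sided projections of the gradient, up to scaling. This replaces the sum and chain rules. For smooth objectives, the passage from fixed points to factorized stationary points is well known; see~\cite[Lemma~1]{HLB}.
\end{itemize}
No result of the cited papers is assumed in the proof.

\subsection{Notation}
We keep the symbols of~\cite{SSY}. The operator $\cA$ acts on $\RR^{m\times n}$ and has adjoint $\cA^*$ and norm $\|\cA\|$ with respect to the Frobenius inner product. The identity operator is $\cI$. We write $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_1$ for the Frobenius, nuclear, and entrywise $\ell_1$ norms, and $\partial$ for the convex subdifferential. Scalar functions and the product $\odot$ act entrywise. For $1\leq p\leq\min(m,n)$, the set
\[
\Omega=\{\vL\in\RR^{m\times n}:\rank(\vL)\leq p\}
\]
is closed, since it is defined by the vanishing of minors.

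\subsection{Organization}
Section~\ref{sec:main} recalls the algorithm and proves the theorem. Section~\ref{sec:examples}, which the proof does not use, gives three examples that explain the form of the statement. Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{The algorithm and its convergence}\label{sec:main}

\subsection{Forward-backward}
Define
\begin{align*}
\cT(\vL)&=\sign(\vD-\cA(\vL))\odot\max(0,|\vD-\cA(\vL)|-\lambda),\\
\cG(\vL,\vS)&=\cA^*(\cA(\vL)+\vS-\vD),\\
\prox_{\tau}(\vM)&=\argmin_{\vL\in\Omega}\ \frac12\|\vL-\vM\|_F^2+\tau\|\vL\|_*.
\end{align*}
The last set is nonempty because $\Omega$ is closed and the function minimized is continuous and coercive. It may have several elements, and any choice among them is allowed. From an arbitrary $\vL^0$, the algorithm with stepsize $t>0$ computes
\begin{equation}\label{eq:iteration}
\vS^{k+1}=\cT(\vL^k),\qquad
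\vL^{k+1}\in\prox_{t\mu}\bigl(\vL^k-t\cG(\vL^k,\vS^{k+1})\bigr).
\end{equation}
For $k\geq1$, the low-rank iterate is stored as
\begin{equation}\label{eq:factors}
\vL^k=\vX^k(\vY^k)^\top,\qquad \vX^k\in\RR^{m\times p},\quad \vY^k\in\RR^{n\times p},\quad (\vY^k)^\top\vY^k=\vI.
\end{equation}
We allow any such factors, in particular those computed in~\cite{SSY}.

Each half of~\eqref{eq:iteration} is a minimization. For a real number $x$, the value $s=\sign(x)\max(0,|x|-\lambda)$ is continuous in $x$ and satisfies $x-s\in\lambda\partial|s|$. Hence $\cT$ is continuous and
\begin{equation}\label{eq:soft}
\vzero\in\cA(\vL)+\cT(\vL)-\vD+\lambda\partial\|\cT(\vL)\|_1,
\end{equation}
so $\cT(\vL)$ is the unique minimizer of the strictly convex function $E(\vL,\cdot)$. For the other half we use the quadratic of~\cite{DDD},
\[
q(\vH)=\frac1{2t}\|\vH\|_F^2-\frac12\|\cA(\vH)\|_F^2.
\]
Expanding the square in~\eqref{eq:E} around a matrix $\vZ$ gives
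\[
E(\vL,\vS)+q(\vL-\vZ)=\frac1{2t}\|\vL-\vZ+t\cG(\vZ,\vS)\|_F^2+\mu\|\vL\|_*+c,
\]
where $c$ does not depend on $\vL$. Therefore
\begin{equation}\label{eq:surrogate}
\prox_{t\mu}\bigl(\vZ-t\cG(\vZ,\vS)\bigr)=\argmin_{\vL\in\Omega}\ E(\vL,\vS)+q(\vL-\vZ).
\end{equation}

\subsection{Convergence analysis}
Given $(\vL^\star,\vS^\star)$, write $\vG^\star=\cG(\vL^\star,\vS^\star)$. This pair is a \emph{fixed point} of~\eqref{eq:iteration} if
\begin{equation}\label{eq:fixed}
\vS^\star=\cT(\vL^\star),\qquad \vL^\star\in\prox_{t\mu}(\vL^\star-t\vG^\star).
\end{equation}
As in~\cite{SSY}, a triple $(\vX^\star,\vY^\star,\vS^\star)$ with $\vL^\star=\vX^\star(\vY^\star)^\top$ is a \emph{stationary point} of $E(\vX\vY^\top,\vS)$ if
\begin{equation}\label{eq:stationary}
\begin{aligned}
\vzero&\in\bigl[\vG^\star+\mu\partial\|\vL^\star\|_*\bigr]\vY^\star,\\
\vzero&\in(\vX^\star)^\top\bigl[\vG^\star+\mu\partial\|\vL^\star\|_*\bigr],\\
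\vzero&\in\cA(\vL^\star)+\vS^\star-\vD+\lambda\partial\|\vS^\star\|_1.
\end{aligned}
\end{equation}

Two conventions are implicit in~\cite{SSY}. First, membership in the proximal set is written there as an equality. Second, $E$ is taken to be coercive, which amounts to
\begin{equation}\label{eq:coercive}
\mu>0,\qquad\text{or}\qquad\lambda>0\text{ and $\cA$ is injective}.
\end{equation}
(If~\eqref{eq:coercive} fails, $E$ is constant in some nonzero direction $(\vH,-\cA(\vH))$.) Sections~\ref{sec:tie} and~\ref{sec:unbounded} show that the theorem needs both conventions.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:coercive}, and let the iterates satisfy~\eqref{eq:iteration} and~\eqref{eq:factors} with $t>0$ and $t\|\cA\|^2\leq1$. Then:
\begin{enumerate}
\item[1.] The values $E(\vL^k,\vS^k)$, $k\geq1$, are non-increasing.
\item[2.] The pairs $(\vL^k,\vS^k)$ are bounded, so they have a limit point.
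\item[3.] Each of their limit points satisfies~\eqref{eq:fixed}.
\item[4.] The triples $(\vX^k,\vY^k,\vS^k)$ are bounded. If $(\vX^\star,\vY^\star,\vS^\star)$ is a limit point of the triples, then $(\vX^\star(\vY^\star)^\top,\vS^\star)$ is a limit point of the pairs.
\item[5.] Each limit point of the triples satisfies~\eqref{eq:stationary}.
\end{enumerate}
Assumption~\eqref{eq:coercive} is needed only for statement~2 and the boundedness in statement~4.
\end{theorem}

The stepsize condition includes both cases of~\cite[Theorem~2.4]{SSY}, namely $t<1/\|\cA\|^2$, and $t=1$ with $\cA=\cI$.

\begin{proof}
The stepsize condition gives $q\geq0$. By~\eqref{eq:iteration} and~\eqref{eq:surrogate}, we thus have
\begin{equation}\label{eq:key}
E(\vL^{k+1},\vS^{k+1})\leq E(\vL,\cT(\vL^k))+q(\vL-\vL^k)
\qquad\text{for all }\vL\in\Omega,\ k\geq0.
\end{equation}
For $k\geq1$ we may take $\vL=\vL^k$, and the right side becomes $E(\vL^k,\cT(\vL^k))\leq E(\vL^k,\vS^k)$. This is statement~1. In particular, $\cA(\vL^k)+\vS^k$, $\lambda\vS^k$, and $\mu\vL^k$ are bounded, and~\eqref{eq:coercive} gives statement~2. Statement~4 follows from $\|\vY^k\|_F^2=p$, $\vX^k=\vL^k\vY^k$, and the continuity of the matrix product.

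Now let $(\vL^{k_i},\vS^{k_i})\to(\vL^\star,\vS^\star)$, so that $\vL^\star\in\Omega$. By statement~1 and the continuity of $E$, the left side of~\eqref{eq:key} is never smaller than $E(\vL^\star,\vS^\star)$. Letting $k=k_i\to\infty$ on the right side gives
\begin{equation}\label{eq:limit}
E(\vL^\star,\vS^\star)\leq E(\vL,\cT(\vL^\star))+q(\vL-\vL^\star)
\qquad\text{for all }\vL\in\Omega.
\end{equation}
The choice $\vL=\vL^\star$ shows that $\vS^\star$ minimizes $E(\vL^\star,\cdot)$, so $\vS^\star=\cT(\vL^\star)$. Then~\eqref{eq:limit} says that $\vL^\star$ minimizes $E(\vL,\vS^\star)+q(\vL-\vL^\star)$ over $\Omega$. By~\eqref{eq:surrogate}, this proves statement~3.

Finally, let $(\vX^\star,\vY^\star,\vS^\star)$ be a limit point of the triples and $\vL^\star=\vX^\star(\vY^\star)^\top$. Statements~3 and~4 give~\eqref{eq:fixed}. Its first half and~\eqref{eq:soft} give the last line of~\eqref{eq:stationary}. Its second half reads
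\begin{equation}\label{eq:test}
0\leq\langle\vG^\star,\vL-\vL^\star\rangle+\frac1{2t}\|\vL-\vL^\star\|_F^2+\mu\bigl(\|\vL\|_*-\|\vL^\star\|_*\bigr)
\qquad\text{for all }\vL\in\Omega.
\end{equation}
Let $\vP$ and $\vQ$ be the orthogonal projectors onto the column spaces of $\vX^\star$ and $\vY^\star$, and let $\cP$ be either of the maps $\vZ\mapsto\vP\vZ$ and $\vZ\mapsto\vZ\vQ$. Then $\cP$ is self-adjoint, fixes $\vL^\star$, and takes values in $\Omega$. Also $\|\cP(\vZ)\|_*\leq\|\vZ\|_*$, by the triangle inequality applied to the rank-one terms of a singular value decomposition of $\vZ$. For any $\vZ\in\RR^{m\times n}$ and $s\in(0,1]$, we can therefore insert
\[
\vL=\cP\bigl((1-s)\vL^\star+s\vZ\bigr)=\vL^\star+s\cP(\vZ-\vL^\star)
\]
in~\eqref{eq:test} and use $\|\vL\|_*\leq(1-s)\|\vL^\star\|_*+s\|\vZ\|_*$. Dividing by $s$ and letting $s\to0$ yields
\[
\mu\|\vZ\|_*\geq\mu\|\vL^\star\|_*+\langle-\cP(\vG^\star),\vZ-\vL^\star\rangle.
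\]
This means $-\cP(\vG^\star)\in\mu\partial\|\vL^\star\|_*$ (for $\mu=0$, it means $\cP(\vG^\star)=\vzero$). Hence the set $\vG^\star+\mu\partial\|\vL^\star\|_*$ contains both $\vG^\star(\vI-\vQ)$ and $(\vI-\vP)\vG^\star$. Since $(\vI-\vQ)\vY^\star=\vzero$ and $(\vX^\star)^\top(\vI-\vP)=\vzero$, the first two lines of~\eqref{eq:stationary} follow.
\end{proof}

\section{Examples}\label{sec:examples}
Throughout this section $m=n=2$ and $p=1$. We use two observations. First, $\cA(\vL)+\cT(\vL)-\vD$ is obtained by clipping the entries of $\cA(\vL)-\vD$ to $[-\lambda,\lambda]$. Second, for $\vL=\sigma uv^\top$ with $\sigma\geq0$ and unit vectors $u,v$, the objective defining $\prox_\tau(\vM)$ equals $\sigma^2/2-\sigma(u^\top\vM v-\tau)$ up to a constant. So if the largest singular value $\sigma_1$ of $\vM$ exceeds $\tau$, then $\prox_\tau(\vM)$ consists of the matrices $(\sigma_1-\tau)uv^\top$ with $u^\top\vM v=\sigma_1$.

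\subsection{Larger stepsizes}
Let $\cA=\cI$, $\mu=1$, $\lambda=2$, $\vD=2\vI$, and $t>1$. Starting from $\vL^0=\diag(t,0)$, the proximal operator is applied to $t\diag(\max(3-t,-1),2)$. The second diagonal entry is strictly larger in absolute value, so $\vL^1=\diag(0,t)$. By symmetry $\vL^2=\vL^0$. The iteration cycles, and neither limit point is a fixed point. Thus the stepsize bound in Theorem~\ref{thm:main} is sharp.

\subsection{Nonunique proximal points}\label{sec:tie}
Let $\cA=\cI$, $\mu=1$, $\lambda=3$, $\vD=\diag(2,3)$, $t=1/2$, and $\vL^0=\diag(2,0)$. At $\diag(a,0)$ with $1<a\leq2$, the proximal operator is applied to $\diag(1+a/2,3/2)$ and has the single value $\diag((1+a)/2,0)$. Hence $\vL^k=\diag(1+2^{-k},0)$. At the limit its argument is $\frac32\vI$, and the proximal set contains $uu^\top$ for every unit vector $u$. So~\eqref{eq:fixed} must be read as an inclusion, even when every step is uniquely determined.

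\subsection{Missing entries without the nuclear norm}\label{sec:unbounded}
This example adapts a familiar rank-one completion problem whose infimum is not attained. Let $\mu=0$, $\lambda=1$, and $0<t\leq1$, let $\cA$ set the $(2,2)$ entry to zero, and take
\[
\vD=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\vL^0=\begin{pmatrix}1/2&1\\1&2\end{pmatrix}\in\Omega.
\]
By~\eqref{eq:key} and statement~1, $E(\vL^k,\vS^k)\leq E(\vL^0,\vzero)=1/8$ for $k\geq1$. Suppose that the pairs are bounded. Then the triples have a limit point $(x,y,\vS^\star)$, and we put $\vL^\star=xy^\top$. A zero off-diagonal entry of $\vL^\star$ would contribute at least $\min_s\{(s-1)^2/2+|s|\}=1/2$ to $E$, so all entries of $x$ and $y$ are nonzero. Statement~5 gives $\vG^\star y=\vzero$ and $x^\top\vG^\star=\vzero$. Since $\vG^\star_{2,2}=0$, these force first $\vG^\star_{2,1}=0$ and then $\vG^\star_{1,1}=0$. But by statement~3, $\vG^\star_{1,1}$ is the clipped value of $x_1y_1\neq0$, a contradiction. Thus boundedness can fail without~\eqref{eq:coercive}.

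\section{Concluding remarks}\label{sec:conclusion}
The convergence theorem of~\cite{SSY} follows from~\eqref{eq:key} and its limit~\eqref{eq:limit}. It is enough to know that the objective does not increase, and the size of the decrease plays no role. As in~\cite{SSY}, the conclusion concerns limit points, and convergence of the whole sequence is not asserted.

The convexity of the nuclear norm entered only in statement~5. Statements~1--4 therefore hold, with the same argument, when $\mu\|\vL\|_*$ is replaced in the model and in the proximal operator by any continuous nonnegative penalty for which $E$ is coercive.

\end{document}
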